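# A smoothness threshold for multidimensional quadrature and filtering with moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment filter of Zhao and Sarmavuori computes integrals by a quadrature built from the moments of degree less than $2N$. In dimension $d\ge2$ the weights can be negative, and we ask how much smoothness this costs. For probability measures on a cube with positive definite Gram matrices, we prove that the critical Hölder exponent is $s_d=(d-1)/2$. The worst error over these measures and the unit ball of $C^s$ has exact order $N^{s_d-s}$ for $s>s_d$, and $N^{d(s_d-s)}$ for $s<s_d$. A logarithmic gap remains at $s=s_d$. For a Baire-generic measure, the quadrature diverges on a function that belongs to $C^s$ for every $s<s_d$, which disproves the claim that continuity suffices. For signals confined to a cube, and while the Gram matrices it uses are positive definite, the filter converges for models above this smoothness threshold and can diverge below it.

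## 1. Introduction

This paper concerns the numerical integration behind the moment filter of Zhao and Sarmavuori [11]. The setting is a state-space model

$$
X_0\sim\mathbb P_{X_0},\qquad X_k\mid X_{k-1}\sim\mathbb P_{X_k\mid X_{k-1}},\qquad Y_k\mid X_k\sim p_{Y_k\mid X_k},\tag{1}
$$

with states in $\mathbb R^d$. The filter stores the moments of degree at most $2N-1$ of the current distribution $\mu$. It turns them into a quadrature $Q_N^\mu$ by diagonalising $d$ symmetric matrices of size $S=\binom{N-1+d}{d}$, one for each coordinate. For $d=1$ this is Gauss quadrature [5]. For $d\ge2$ the matrices need not commute, and the weights can be negative.

How much smoothness do the negative weights cost? According to [11, Prop. 3], they cost none: on a compact cube, the quadrature is stated to converge for every continuous integrand, and the total negative weight is inferred to be bounded. In contrast, the same formula applied to arbitrary symmetric matrices can give absolute weights whose sum is of order $S^{(d-1)/2}$ [1].

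Moment matrices are far from arbitrary. They depend on only $O(S)$ parameters, their commutators have rank $O(S/N)$ [4], and their quadrature agrees with a positive measure up to degree $2N-1$. We show that, up to a constant, they can nevertheless produce as much negative weight as any matrices of their size.

### 1.1. Contributions

Throughout, $d\ge2$ and $s_d:=(d-1)/2$. We work on $D=[-2,2]^d$, since other cubes follow by scaling and translation. Let $\mathcal M_N$ be the set of probability measures on $D$ whose Gram matrix on the polynomials of degree less than $N$ is positive definite. For $s\ge0$, define

$$
\mathcal E_N(\mu,s):=\sup_{\|f\|_{C^s(D)}\le1}\Bigl|Q_N^\mu f-\int f\,d\mu\Bigr|,\qquad
r_N(s):=\begin{cases}N^{s_d-s},&s\ge s_d,\\ N^{d(s_d-s)},&s\le s_d.\end{cases}\tag{2}
$$

We prove three results.

- **Worst-case error (Proposition 7).** For $s\ne s_d$, the supremum of $\mathcal E_N(\mu,s)$ over $\mathcal M_N$ has exact order $r_N(s)$. At $s=s_d$ its order lies between $1$ and $\log N$. The largest total negative weight has order $N^{d(d-1)/2}$.
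- **Divergence for a fixed measure (Proposition 8).** For a Baire-generic $\mu$, there is one $f\in\bigcap_{s<s_d}C^s(D)$ for which $Q_N^\mu f$ is unbounded. In dimension four, even a continuously differentiable integrand can fail.
- **Filtering (Propositions 11 and 12).** Suppose that the signal stays in $D$ and that the Gram matrices used by the filter are positive definite. The filter converges when the transition moments and likelihoods have smoothness $s>s_d$ and are suitably extended outside $D$. Below $s_d$, it can diverge at the first update.

The main tool is Lemma 4. It realises a large family of noncommuting tridiagonal matrices, of size up to a constant times $N^d$, through limits of moment quadratures of order $N$.

### 1.2. Structure

Section 2 recalls the quadrature and bounds its error from above. Section 3 proves the realisation lemma, and Section 4 uses it to obtain the lower bounds. Section 5 treats the filter. We conclude in Section 6 and compare with earlier results in Section 7.

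## 2. Quadrature with noncommuting matrices

Let $\mathcal P_n$ denote the real polynomials on $\mathbb R^d$ of degree at most $n$, and write $\mu f=\int f\,d\mu$. The space $C^s(D)$ consists of the functions with continuous derivatives up to order $\lfloor s\rfloor$, the highest being $(s-\lfloor s\rfloor)$-Hölder when $s$ is not an integer. Its norm is $\|\cdot\|_s$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d$ and $s$.

Let $A_1,\ldots,A_d$ be self-adjoint operators on a finite-dimensional real inner product space. Let $P_i(\lambda)$ be their spectral projections, and let $e$ be a unit vector. The *rule* of these data is the signed measure

$$
Q:=\sum_{\lambda=(\lambda_1,\ldots,\lambda_d)}\bigl\langle e,P_1(\lambda_1)\cdots P_d(\lambda_d)e\bigr\rangle\,\delta_\lambda,
\qquad\text{so that}\qquad
Q(x^\alpha)=\langle e,A_1^{\alpha_1}\cdots A_d^{\alpha_d}e\rangle.\tag{3}
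$$

We write $\|Q\|$ for the sum of the absolute weights. The weights sum to one, so the total negative weight is $(\|Q\|-1)/2$.

Now let $\mathcal L$ be a linear functional on $\mathcal P_{2N-1}$ with $\mathcal L1=1$. Suppose that its Gram form $\langle p,q\rangle:=\mathcal L(pq)$ is positive definite on $\mathcal P_{N-1}$. Define operators on $\mathcal P_{N-1}$ by

$$
\langle A_ip,q\rangle=\mathcal L(x_ipq),\qquad e=1.\tag{4}
$$

Their rule is the quadrature of [11, Alg. 1], with coincident nodes merged. It agrees with $\mathcal L$ on $\mathcal P_{2N-1}$ [11, Lemma 2], because $A_ip=x_ip$ whenever $\deg p\le N-2$. When $\mathcal L$ is integration against $\mu\in\mathcal M_N$, we denote the rule by $Q_N^\mu$. In this case all the spectra lie in $[-2,2]$.

**Lemma 1.** *Let $Q$ be the rule of operators with spectra in $[-2,2]$ on a space of dimension $S$. Then*

$$
\|Q\|\le S^{s_d},\qquad |Qg|\le(2n+2)^{s_d}\|g\|_0\quad\text{for all }g\in\mathcal P_n.
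$$

*Proof.* Expand the projections in orthonormal eigenbases. This gives $\|Q\|\le|a|^{\mathsf T}|U_1|\cdots|U_{d-1}||b|$, where $a,b$ are unit vectors, the $U_i$ are orthogonal matrices, and absolute values are taken entrywise. Each $|U_i|$ has Frobenius norm $\sqrt S$, which proves the first bound.

For the second bound, expand $g$ in Chebyshev polynomials of the first $d-1$ variables:

$$
g(x)=\sum_{a\in\{0,\ldots,n\}^{d-1}}\mathsf T_{a_1}(x_1/2)\cdots\mathsf T_{a_{d-1}}(x_{d-1}/2)\,g_a(x_d).
$$

Parseval's identity gives $\sum_ag_a(x_d)^2\le2^{d-1}\|g\|_0^2$ on $[-2,2]$. The operators $\mathsf T_{a_i}(A_i/2)$ are contractions, so

$$
|Qg|\le\sum_a\|g_a(A_d)e\|\le(n+1)^{s_d}\Bigl\langle e,\sum_ag_a(A_d)^2e\Bigr\rangle^{1/2}\le(2n+2)^{s_d}\|g\|_0.\qquad\square
$$

**Proposition 2.** *Let $N\ge2$ and $\mu\in\mathcal M_N$. Then $\mathcal E_N(\mu,s)\le Cr_N(s)$ for $s\ne s_d$, and $\mathcal E_N(\mu,s_d)\le C\log N$.*

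*Proof.* By Jackson's theorem [10], there are $f_n\in\mathcal P_n$ with $\|f-f_n\|_0\le Cn^{-s}\|f\|_s$. Put $n_j=2^jN$, and let $J$ be the first index with $n_J\ge N^d$. Write

$$
f=f_N+\sum_{j<J}(f_{n_{j+1}}-f_{n_j})+(f-f_{n_J}).
$$

The first term is integrated exactly. Apply the second bound of Lemma 1 to each term of the sum, and the first bound to the remainder. Since $S\le N^d\le n_J$, we obtain

$$
|Q_N^\mu f-\mu f|\le C\|f\|_s\sum_{j=0}^Jn_j^{s_d-s}.
$$

Summing the series proves the claims. $\square$

For $s>s_d$, we can also sum the dyadic series to infinity. Every rule in Lemma 1 therefore satisfies

$$
|Q(f-f_n)|\le Cn^{s_d-s}\|f\|_s,\tag{5}
$$

whatever the dimension of its space.

The proof of [11, Prop. 3] uses the stronger estimate $|Qf|\le\|f\|_0$. That estimate holds exactly when all the weights are nonnegative. The next two sections show that the loss in Lemma 1 does occur for moment matrices.

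## 3. Realisation with moments

We fix $N$ and construct limits of the rules $Q_N^\mu$. The idea is to place $\mu$ on many lines whose masses have very different magnitudes. The lines then behave as independent components, which can be coupled at their intersections.

### 3.1. Limits of quadratures

A signed measure $Q$ is *attainable* if there are $\mu_n\in\mathcal M_N$ such that $Q_N^{\mu_n}f\to Qf$ for every polynomial $f$. By a diagonal argument, a limit of attainable rules in this sense is attainable.

A *system* consists of a finite-dimensional real vector space $E$, a nonzero vector $e$, and finitely many pairs $(z_r,\ell_r)\in D\times E^*$ such that the $\ell_r$ span $E^*$. We call $z_r$ the *location* of $\ell_r$. A system defines an inner product and self-adjoint operators by

$$
\langle p,q\rangle=\sum_r\ell_r(p)\ell_r(q),\qquad
\langle A_ip,q\rangle=\sum_rz_{r,i}\,\ell_r(p)\ell_r(q).\tag{6}
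$$

After normalising $e$, it thus has a rule. By Equation (3), the moments of this rule depend continuously on the pairs. Suppose that $E=\mathcal P_{N-1}$, $e=1$, and $\ell_r(p)=c_rp(z_r)$. Then the rule is $Q_N^\mu$, with $\mu$ proportional to $\sum_rc_r^2\delta_{z_r}$.

Take a finite set $\mathcal A\subset D$ and lines $\Lambda_0,\ldots,\Lambda_J$ in $\mathbb R^d$. Let $\partial_j$ be the derivative along a direction vector $v_j$ of $\Lambda_j$. Set

$$
\Omega_0=\mathcal A\cup\Lambda_0,\qquad\Omega_j=\Lambda_j\quad(1\le j\le J),\qquad\Omega_{J+1}=\mathbb R^d.
$$

Let $W_j$ be the space of polynomials in $\mathcal P_{N-1}$ that vanish on $\bigcup_{i<j}\Omega_i$. Choose complements $W_j=E_j\oplus W_{j+1}$ with $1\in E_0$. Every $p\in\mathcal P_{N-1}$ then decomposes uniquely as $p=\sum_{j=0}^{J+1}p_j$ with $p_j\in E_j$.

A pair $(z,\ell)$ is *admissible* if $\ell$ is a scalar multiple of one of the following functionals:

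- **(i)** $p\mapsto p_j(z)$, where $z\in\Omega_j\cap D$;
- **(ii)** $p\mapsto p_i(z)+b\,\partial_jp_j(z)$, where $i<j\le J$, $b\in\mathbb R$, and $z\in\Lambda_i\cap\Lambda_j$ is an interior point of $D$.

**Lemma 3.** *Let $E\subset\mathcal P_{N-1}$ be the common kernel of finitely many admissible functionals, each vanishing on the polynomial $1$. Consider a system on $E$ with $e=1$ whose pairs are restrictions of admissible pairs. Its rule is attainable.*

*Proof.* First suppose that $E=\mathcal P_{N-1}$. The isomorphism $\Phi_\varepsilon p=\sum_j\varepsilon^{-j}p_j$ fixes $1$. Since $p_l$ vanishes on $\Omega_j$ for $l>j$, we have

$$
\varepsilon^j(\Phi_\varepsilon p)(z)\to p_j(z)\qquad\text{as }\varepsilon\to0,\quad z\in\Omega_j.
$$

For a pair of type (ii), put $z_\varepsilon=z+b\varepsilon^{j-i}v_j\in\Lambda_j$. Then

$$
\varepsilon^i(\Phi_\varepsilon p)(z_\varepsilon)=\sum_{l\le j}\varepsilon^{i-l}p_l(z_\varepsilon).
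$$

The terms with $l\le i$ sum to $p_i(z)+o(1)$. For $i<l\le j$ we have $p_l(z)=0$, so the $l$-th term is $b\varepsilon^{j-l}\partial_jp_l(z)+o(1)$. The limit is therefore $p_i(z)+b\,\partial_jp_j(z)$.

Hence the system is a limit of systems whose functionals are multiples of point evaluations composed with $\Phi_\varepsilon$. These functionals span the dual for small $\varepsilon$. Through $\Phi_\varepsilon$, each such system is isomorphic to that of a measure in $\mathcal M_N$. This proves the first case.

In general, choose linearly independent admissible functionals $\ell'_1,\ldots,\ell'_n$ with common kernel $E$. Choose polynomials $q_a$ with $\ell'_a(q_{a'})=\delta_{aa'}$. Add the functionals $\varepsilon^{-1}\ell'_a$, with their locations, to the unrestricted pairs of the system. This gives a system on $\mathcal P_{N-1}$, whose rule is attainable by the first case.

Use the coordinates $p+\varepsilon\sum_ay_aq_a$, with $p\in E$ and $y\in\mathbb R^n$. The added functionals are the $y_a$, and the original ones tend to $\ell_r(p)$. The limit is the orthogonal sum of the given system and a system on $\mathbb R^n$, in which $e$ has no component. It therefore has the given rule. $\square$

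We refer to the functionals that define $E$ as *constraints*.

### 3.2. Chains

A *chain* is a path with vertices $0,\ldots,M$, divided into *runs* by integers $0=m_0<m_1<\cdots<m_{R+1}=M$. Run $r$ has length $L_r=m_{r+1}-m_r$, a sign $\sigma_r\in\{\pm1\}$, and an offset $\beta_r\in[0,1/8]$. For $\xi=(\xi_0,\ldots,\xi_M)$, put

$$
G_r(\xi)=\sum_{m=m_r}^{m_{r+1}-1}\frac{\xi_m^2+\xi_{m+1}^2}{2},\qquad
H_r(\xi)=\sum_{m=m_r}^{m_{r+1}-1}\xi_m\xi_{m+1}.
$$

The rule of the chain is defined by the quadratic forms

$$
\|\xi\|^2=\sum_rG_r,\qquad\langle A_1\xi,\xi\rangle=\sum_rH_r,\qquad
\langle A_2\xi,\xi\rangle=\sum_r(\sigma_rH_r+\beta_rG_r),\tag{7}
$$

together with $A_{i+2}=A_i$ and $e=(\sqrt2,0,\ldots,0)$.

Each run is diagonalised by the discrete cosine transform

$$
\hat\xi_{r,a}={\sum_{m=0}^{L_r}}''\,\xi_{m_r+m}\cos\frac{\pi am}{L_r},\qquad0\le a\le L_r,
$$

where a double prime halves the terms with index $0$ or $L_r$. Indeed,

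$$
G_r=\frac2{L_r}{\sum_a}''\hat\xi_{r,a}^2,\qquad
H_r=\frac2{L_r}{\sum_a}''\cos\frac{\pi a}{L_r}\,\hat\xi_{r,a}^2.\tag{8}
$$

Thus the chain is a system. Its functionals are multiples of the $\hat\xi_{r,a}$, located at $(x,y,x,y,\ldots)$ with

$$
(x,y)=\zeta_{r,a}:=\Bigl(\cos\frac{\pi a}{L_r},\ \sigma_r\cos\frac{\pi a}{L_r}+\beta_r\Bigr).
$$

The locations of one run are collinear. The runs interact only through their end values $\eta_r:=\xi_{m_r}$, which by Fourier inversion satisfy

$$
\eta_r\pm\eta_{r+1}=\frac4{L_r}{\sum_{a:\,(-1)^a=\pm1}}''\hat\xi_{r,a}.\tag{9}
$$

The next lemma reproduces these relations with constraints. It includes an atomic measure $\nu$, which we need for the generic result.

**Lemma 4.** *Let $\nu$ be a probability measure on a finite set $\mathcal A\subset D$ that avoids the diagonal $x_1=\cdots=x_d$, and let $0<t\le1$. Let $N$ be sufficiently large in terms of $d$ and $|\mathcal A|$, and put $B=\lfloor N/(8d)\rfloor$. Suppose that $Q$ is the rule of a chain with*

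$$
L_0=N,\qquad\sigma_0=1,\qquad\beta_0=0,\qquad\max_rL_r\le N,\qquad1\le R\le B^{d-1}.
$$

*Then $(1-t)\nu+tQ$ is attainable.*

*Proof.* **Step 1: lines in the plane.** Give run $0$ the line $y=x$, with the points $z_{0,a}=\zeta_{0,a}$. Give each run $r\ge1$ two lines close to $y=\sigma_rx+\beta_r$. Choose distinct points $z_{r,a}$ close to $\zeta_{r,a}$, on the first line for even $a$ and on the second for odd $a$. We call all these lines *carriers*.

For $r=1,\ldots,R+1$, take a vertical line, called *wire $r$*. Wire $1$ is $x=1$, and the other wires have abscissae in $(-1,1)$. We *join* wire $r$ to the carriers of runs $r-1$ and $r$, when these exist, at their intersection points. In particular, wire $1$ is joined to the carrier of run $0$ at $z_{0,0}=(1,1)$.

**Step 2: lifting to $\mathbb R^d$.** For $3\le i\le d$, let $i'\in\{1,2\}$ have the parity of $i$. Choose distinct $\tau_{i,1},\ldots,\tau_{i,B}\in(0,1)$ and a small $\delta>0$, and put

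$$
\phi_{i,l}(x)=x_i-x_{i'}-\delta\,\tau_{i,l}(\tau_{i,l}-2x_2).
$$

For $\mathbf k=(k_3,\ldots,k_d)\in\{1,\ldots,B\}^{d-2}$, the *sheet* $\Pi_{\mathbf k}$ is the plane on which all the $\phi_{i,k_i}$ vanish. It is a graph over the $(x_1,x_2)$-plane. When $d=2$, there is a single sheet $\mathbb R^2$.

For $l\ne k_i$, the restriction of $\phi_{i,l}$ to $\Pi_{\mathbf k}$ is a nonzero multiple of $\tau_{i,k_i}+\tau_{i,l}-2x_2$. We call the corresponding horizontal line of the plane a *seam*. Two sheets whose indices differ in one entry meet above a seam.

Order the sheets so that consecutive indices differ in exactly one entry. Assign runs $0,\ldots,B$ to the first sheet, the next $B$ runs to the second, and so on. There are enough sheets because $R\le B^{d-1}$. Lift to each sheet the carriers of its runs, their points $z_{r,a}$, and the wires joined to these carriers. A wire may be lifted to two consecutive sheets. In that case, join its two lifts at their common point above the seam.

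Call the joints and the lifted points $z_{r,a}$ *marked*. We make all the free choices generic. Then the carriers, wires and seams are distinct, and each marked point projects onto only those of them that define it. For small perturbations and small $\delta$, all marked points are interior to $D$, none belongs to $\mathcal A$, and the lifted carrier of run $0$ avoids $\mathcal A$.

Enumerate the lifted lines as $\Lambda_0,\ldots,\Lambda_J$, sheet by sheet, starting with the carrier of run $0$. We apply Lemma 3 to these lines and $\mathcal A$.

**Step 3: independence on each line.** Fix $j\ge1$. To each marked point $z$ of $\Lambda_j$, attach the functional $\partial_jp_j(z)$ if $z$ is a joint with an earlier line, and $p_j(z)$ otherwise. We claim that these *marked functionals* are linearly independent on $E_j$.

Let $\Pi_{\mathbf k}$ be the sheet of $\Lambda_j$. Let $g$ be the product of the following affine functions:

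- all $\phi_{i,l}$ with $l\ne k_i$, except the one that vanishes on the next sheet, if there is a next sheet;
- the equations in $(x_1,x_2)$ of the earlier lines lifted to $\Pi_{\mathbf k}$;
- for each point of $\mathcal A$, an affine function that vanishes there and at no marked point.

The first group of factors vanishes on every sheet except $\Pi_{\mathbf k}$ and the next one. Hence $g$ vanishes on $\Omega_0\cup\cdots\cup\Omega_{j-1}$. Each sheet receives at most $3B+2$ lines, so for large $N$,

$$
\deg g\le(d+1)B+2+|\mathcal A|\le N/4.
$$

By genericity, $g|_{\Lambda_j}$ has a simple zero at each joint with an earlier line, and it is nonzero at the other marked points of $\Lambda_j$.

If $\deg q\le3N/4-1$, then $gq\in W_j$, and its component in $E_j$ agrees with $gq$ on $\Lambda_j$. The marked functional at $z$ sends this component to a fixed nonzero multiple of $q(z)$. There are at most $N/2+3$ marked points on $\Lambda_j$, so the values $q(z)$ can be prescribed freely. This proves the claim.

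**Step 4: the constraints.** Let $n$ be the number of marked points of $\Lambda_j$. Put $\kappa=1$ for a wire and $\kappa=n-1$ for a carrier.

Evaluations on $\Lambda_j\cap D$ span $E_j^*$. Any $\kappa$ marked functionals can therefore be completed to a basis by $\dim E_j-\kappa$ such evaluations. The corresponding determinant is a nonzero polynomial in the evaluation points. A generic choice of points thus works for all sets of $\kappa$ marked functionals at once. Impose these evaluations as constraints. They leave a $\kappa$-dimensional subspace of $E_j$ on which any $\kappa$ marked functionals are independent.

On a lift of wire $r$, all marked functionals are now nonzero multiples of one coordinate, which we call $\eta_r$. On a carrier of run $r\ge1$, the marked functionals satisfy exactly one linear relation, and all its coefficients are nonzero. Rescale these functionals so that the relation becomes the corresponding Equation (9). The rescaled functionals at the points $z_{r,a}$ are called $\hat\xi_{r,a}$, and those at the two joints are called $\eta_r$ and $\eta_{r+1}$.

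At each joint that does not involve $\Lambda_0$, impose the equality of the two quantities with the same name. This is a constraint of type (ii). Finally, impose $p_{J+1}=0$ by constraints of type (i). No constraint involves $p_0$, so all of them vanish on $1$.

**Step 5: identification with the chain.** By Equation (9), the constrained space $E$ is the direct sum of $E_0$ and the space of vectors $(\xi_N,\ldots,\xi_M)$, where $\xi_N=\eta_1$.

An element of $E_0$ is determined by its values on $\mathcal A$ and its restriction to $\Lambda_0$, which is a polynomial $q(x_1)$ of degree less than $N$. These data can be prescribed freely. Indeed, for each point of $\mathcal A$, some product of $|\mathcal A|$ affine functions is nonzero there and vanishes on the rest of $\Omega_0$. Define

$$
\hat\xi_{0,0}=q(1)+N\eta_1,\qquad\hat\xi_{0,a}=q\bigl(\cos(\pi a/N)\bigr)\quad(1\le a\le N).
$$

These are admissible functionals at the lifted points $z_{0,a}$, the first being of type (ii). Discrete orthogonality of cosines gives $\sum''_a(-1)^aq(\cos(\pi a/N))=0$, and hence

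$$
\frac2N{\sum_a}''(-1)^a\hat\xi_{0,a}=\eta_1.
$$

It follows that $(q,\eta_1)\mapsto(\hat\xi_{0,a})_a$ is bijective, and that the inverse cosine transform $(\xi_0,\ldots,\xi_N)$ has $\xi_N=\eta_1$.

We have identified $E$ with $\mathbb R^{\mathcal A}\oplus\mathbb R^{M+1}$ in such a way that every $\hat\xi_{r,a}$ is admissible at the lift of $z_{r,a}$. The polynomial $1$ corresponds to the value $1$ on $\mathcal A$ and to $\xi=(2,0,\ldots,0)$, for which $\|\xi\|^2=2$.

Form a system from the functionals $\sqrt{(1-t)\nu(\{w\})}\,p_0(w)$, located at $w\in\mathcal A$, and the functionals of Equation (8) multiplied by $\sqrt{t/2}$. Its rule is attainable by Lemma 3. Now let $\delta$ and the perturbations of Step 1 tend to zero. On $\mathbb R^{\mathcal A}\oplus\mathbb R^{M+1}$ the functionals stay fixed, while the locations of the $\hat\xi_{r,a}$ tend to those of the chain. The limiting rule is $(1-t)\nu+tQ$. $\square$

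The lemma allows a constant times $N^{d-1}$ runs, each of length up to $N$. A chain can therefore occupy a fixed fraction of the dimension $S$, and this is what makes the lower bounds sharp.

## 4. Divergence analysis

### 4.1. A chain with large negative weights

Let $T\ge1$ and $L\ge2$ be integers, and put $M=N+TL$. Divide the vertices after $N$ into the blocks

$$
I_j=\{N+(j-1)L+1,\ldots,N+jL\},\qquad j=1,\ldots,T.
$$

Choose signs $\epsilon_1,\ldots,\epsilon_T$, and set $\epsilon_0=1$. Run $0$ is as in Lemma 4. Each block then contributes two runs: the edge entering $I_j$, with sign $\epsilon_{j-1}\epsilon_j$, and the $L-1$ edges inside $I_j$, with sign $1$. Both have offset $j/(8T)$. Thus $R=2T$.

Equation (7) gives

$$
(A_1\xi)_m=\frac{\xi_{m-1}+\xi_{m+1}}2,\qquad A_2=\Sigma(A_1+V)\Sigma,\tag{10}
$$

where $\xi_{-1}:=\xi_1$ and $\xi_{M+1}:=\xi_{M-1}$. Here $\Sigma$ multiplies the block $I_j$ by $\epsilon_j$ and fixes the vertices $0,\ldots,N$. The operator $V$ is diagonal, and $V_m$ is the mean offset of the edges at $m$. In particular, $V_m$ is nondecreasing, and it equals $j/(8T)$ on $I_j$ except possibly at the last vertex.

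We first show that the eigenvectors in the middle of the spectrum are evenly spread. The next lemma includes the case $V=0$.

**Lemma 5.** *Let $V$ be diagonal, with nondecreasing entries in $[0,1/8]$. The eigenvalues of $A_1+V$ in $[-3/4,3/4]$ are simple and at least $c/M$ apart. Their unit eigenvectors satisfy*

$$
\frac cM\le v_m^2+v_{m+1}^2\le\frac CM\quad(0\le m<M),\qquad v_0^2\ge\frac cM.\tag{11}
$$

*The constants are absolute.*

*Proof.* For $|\lambda|\le3/4$, put $\theta_m=\lambda-V_m$, so that $|\theta_m|\le7/8$. An eigenvector satisfies

$$
v_1=\theta_0v_0,\qquad v_{m+1}=2\theta_mv_m-v_{m-1}\quad(1\le m<M).
$$

It is determined by $v_0$, so the eigenvalue is simple.

For $|\theta|\le7/8$, the form $F_\theta(a,b)=a^2+b^2-2\theta ab$ lies between $(a^2+b^2)/8$ and $2(a^2+b^2)$. Moreover, $F_{\theta'}\le(1+8|\theta-\theta'|)F_\theta$. Every solution of the three-term recurrence satisfies

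$$
F_{\theta_m}(v_m,v_{m+1})=F_{\theta_m}(v_{m-1},v_m).
$$

The total variation of $\theta_m$ is at most $1/8$. Hence, for every solution, the numbers $v_m^2+v_{m+1}^2$ are all comparable up to an absolute constant. Normalisation gives Equation (11).

Now take eigenvectors $v,v'$ for distinct eigenvalues $\lambda,\lambda'$ in the interval, scaled so that $v_0=v'_0=1$. Their difference solves the recurrence for $\lambda$, with initial values $(0,\lambda-\lambda')$ and forcing $2(\lambda-\lambda')v'_m$. Variation of constants and the preceding bound give $|v_m-v'_m|\le CM|\lambda-\lambda'|$. By orthogonality,

$$
cM\le\|v\|^2\le\|v-v'\|^2\le CM^3|\lambda-\lambda'|^2.\qquad\square
$$

The offsets make a given pair of eigenvectors resonate on only a few blocks. The signs then prevent systematic cancellation between these blocks.

**Lemma 6.** *There is an absolute integer $L_*$ with the following property. Let $s\ge0$ and $L_*\le L\le N\le20dT$. Then there are signs $\epsilon_j$ and a polynomial $f$ such that the rule $Q$ of the chain satisfies*

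$$
\|f\|_0\le2,\qquad\|f\|_s\le CM^s,\qquad Qf\ge cM^{s_d}.
$$

*Proof.* The assumptions give $L\le CT$ and $M\le CTL$. Fix orthonormal eigenbases of $A_1$ and $A_1+V$. Let $\mathcal U$ consist of the eigenvectors of $A_1$ with eigenvalues in $[-1/4,1/4]$. Let $\mathcal V$ consist of those of $A_1+V$ with eigenvalues in $[-1/2,1/2]$. The eigenvalues of $A_1$ are $\cos(\pi a/M)$, $0\le a\le M$, so $|\mathcal U|\ge cM$ when $L_*$ is large.

Fix $u\in\mathcal U$, with eigenvalue $\lambda$. Let $u^j$ be its restriction to $I_j$, extended by zero. For an eigenvector $v$ of $A_1+V$, with eigenvalue $\lambda'$, put

$$
\gamma(u,v)=\Bigl(\sum_{j=1}^T\langle u^j,v\rangle^2\Bigr)^{1/2}.
$$

Parseval's identity and Equation (11) give

$$
\sum_v\gamma(u,v)^2=\sum_j\|u^j\|^2\ge c_0TL/M,\tag{12}
$$

with $c_0$ absolute.

The vector $\rho^j=(A_1+V-\lambda-j/(8T))u^j$ is supported on the end vertices of $I_j$ and their outer neighbours. It has at most four nonzero entries, each of size $O(M^{-1/2})$. By self-adjointness,

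$$
\bigl(\lambda'-\lambda-j/(8T)\bigr)\langle u^j,v\rangle=\langle\rho^j,v\rangle.\tag{13}
$$

For $v\notin\mathcal V$, the factor on the left has modulus at least $1/8$. Therefore

$$
\sum_{v\notin\mathcal V}\gamma(u,v)^2\le64\sum_j\|\rho^j\|^2\le C_0T/M,
$$

with $C_0$ absolute. Take $L_*\ge2C_0/c_0$. Equation (12) then gives $\sum_{v\in\mathcal V}\gamma(u,v)^2\ge c$.

For $v\in\mathcal V$, Equations (11) and (13) give

$$
|\langle u^j,v\rangle|\le\frac CM\min\Bigl\{L,\ \bigl|\lambda'-\lambda-j/(8T)\bigr|^{-1}\Bigr\}.
$$

Summing the squares over $j$, we find $\gamma(u,v)^2\le C(L^2+TL)/M^2\le C/M$. Consequently,

$$
\sum_{v\in\mathcal V}\gamma(u,v)\ge c\sqrt M.
$$

Choose the signs independently and uniformly. Then $\langle u,\Sigma v\rangle$ is a constant plus $\sum_j\epsilon_j\langle u^j,v\rangle$. Adding a constant to a symmetric random variable does not decrease its mean absolute value. Khintchine's inequality thus gives $\mathbb E|\langle u,\Sigma v\rangle|\ge\gamma(u,v)/\sqrt3$. We can therefore fix signs for which

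$$
\Theta:=\sum_{u\in\mathcal U,\,v\in\mathcal V}|\langle u,\Sigma v\rangle|\ge cM^{3/2}.
$$

From the matrix $(|\langle u,\Sigma v\rangle|)_{\mathcal U\times\mathcal V}$, repeatedly delete any row or column whose sum is less than $\Theta/(4M+4)$. At most $2M+2$ deletions occur. The remaining matrix has total at least $\Theta/2$, and all its row and column sums are at least $c\sqrt M$. It follows that

$$
\sum_{w_1,\ldots,w_d}\ \prod_{i=1}^{d-1}|\langle w_i,w_{i+1}\rangle|\ge\frac\Theta2\,(c\sqrt M)^{d-2}\ge cM^{(d+1)/2},
$$

where $w_i\in\mathcal U$ for odd $i$ and $w_i\in\Sigma\mathcal V$ for even $i$.

By Lemma 5, these sequences correspond to distinct nodes of $Q$, with weights

$$
\langle e,w_1\rangle\Bigl(\prod_{i=1}^{d-1}\langle w_i,w_{i+1}\rangle\Bigr)\langle w_d,e\rangle.
$$

Both end factors have modulus at least $cM^{-1/2}$. Hence the absolute weights at these nodes sum to at least $cM^{s_d}$.

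Lemma 5 also shows that each of these nodes is at distance at least $c/M$ from every other node of $Q$. Centre disjoint smooth bumps of height one and width of order $1/M$ at them, avoiding all other nodes. Multiply each bump by the sign of its weight. Their sum has the required properties, with supremum norm one. Approximating it in $C^{\lceil s\rceil}(D)$ by a polynomial completes the proof. $\square$

### 4.2. Worst-case and generic measures

Let $\mathcal M$ be the compact metrisable space of probability measures on $D$, with the weak topology. Each $\mathcal M_N$ is open and dense in $\mathcal M$. For a polynomial $f$, the map $\mu\mapsto Q_N^\mu f$ is continuous on $\mathcal M_N$, by Equations (3) and (4).

**Proposition 7.** *Let $d\ge2$ and $s\ge0$. For all sufficiently large $N$,*

$$
c\,r_N(s)\le\sup_{\mu\in\mathcal M_N}\mathcal E_N(\mu,s)\le
\begin{cases}C\,r_N(s),&s\ne s_d,\\ C\log N,&s=s_d,\end{cases}
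$$

*and*

$$
cN^{d(d-1)/2}\le\sup_{\mu\in\mathcal M_N}\|Q_N^\mu\|\le N^{d(d-1)/2}.
$$

*The same bounds hold if, for each $N$, the suprema are restricted to measures with smooth positive densities on $D$.*

*Proof.* The upper bounds are Lemma 1 and Proposition 2. For the lower bounds, recall that $B=\lfloor N/(8d)\rfloor$, and choose

$$
(T,L)=\begin{cases}(\lfloor B/2\rfloor,\ L_*),&s\ge s_d,\\ (\lfloor B^{d-1}/2\rfloor,\ N),&s<s_d.\end{cases}
$$

For large $N$, Lemmas 4 and 6 both apply. The length $M$ has order $N$ in the first case and $N^d$ in the second. In both cases $M^{s_d-s}\ge c\,r_N(s)$.

Let $Q$ and $f$ be given by Lemma 6, and fix any $\nu$ and $t$ as in Lemma 4. There are $\mu\in\mathcal M_N$ for which $Q_N^\mu$ is arbitrarily close to $(1-t)\nu+tQ$ on any finite set of polynomials. For sufficiently close approximations and large $N$,

$$
|Q_N^\mu f-\mu f|\ge ctM^{s_d}-5\ge c'\,t\,r_N(s)\,\|f\|_s.\tag{14}
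$$

Taking $t=1$ proves the first lower bound. The second follows from $\|Q_N^\mu\|\ge\mathcal E_N(\mu,0)-1$. Finally, measures with smooth positive densities are dense in $\mathcal M$, and the left side of Equation (14) is continuous in $\mu$. $\square$

In particular, the error tends to zero uniformly over the measures and the unit ball of $C^s$ if and only if $s>s_d$. The measures above depend on $N$. The atomic part in Lemma 4 lets us remove this dependence.

Let $F=\bigcap_{s<s_d}C^s(D)$, with its natural Fréchet topology. A property is *generic* if it holds on a countable intersection of open dense sets.

**Proposition 8.** *Let $d\ge2$, $s\ge0$, and let $a_N>0$ tend to zero. A generic $\mu\in\mathcal M$ belongs to every $\mathcal M_N$ and satisfies*

$$
\limsup_{N\to\infty}\frac{\mathcal E_N(\mu,s)}{a_N\,r_N(s)}=\infty.\tag{15}
$$

*Moreover, a generic $\mu$ has the property that $\sup_N|Q_N^\mu f|=\infty$ for a generic $f\in F$.*

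*Proof.* For an integer $n$, let $\mathcal O_n$ consist of the measures $\mu$ for which there are $N\ge n$ and a polynomial $f$ such that

$$
\mu\in\mathcal M_N,\qquad|Q_N^\mu f-\mu f|>n\,a_N\,r_N(s)\,\|f\|_s.
$$

This set is open. We show that it is dense.

A nonempty open set $\mathcal O\subset\mathcal M$ contains a finitely supported $\nu$ that avoids the diagonal. For some $n_0$ and $\varepsilon>0$, it also contains every measure whose moments of degree at most $n_0$ are within $\varepsilon$ of those of $\nu$. Fix $t\in(0,1]$ with $2^{n_0+1}t<\varepsilon$.

By Equation (3), a chain rule satisfies $|Q(x^\alpha)|\le2^{|\alpha|}$. The relevant moments of $(1-t)\nu+tQ$ therefore differ from those of $\nu$ by less than $\varepsilon$. For $2N>n_0$, the measures $\mu$ and $Q_N^\mu$ share these moments. We can hence take $\mu\in\mathcal O$ in Equation (14). For large $N$ we have $c't>na_N$, so $\mu\in\mathcal O_n$.

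Baire's theorem now gives Equation (15). Apply it with $a_N=1/\log(N+1)$ to a sequence of exponents increasing to $s_d$. For a generic $\mu$, the functionals $Q_N^\mu$ are then not uniformly bounded on polynomials in any norm $\|\cdot\|_s$ with $s<s_d$. They are thus not equicontinuous on $F$. The Banach–Steinhaus theorem gives the last claim. $\square$

Proposition 8 disproves [11, Prop. 3] in every dimension $d\ge2$, together with the inferred bound on the negative weights. It also disproves the weak convergence in [11, Lemma 5], as one sees by taking all the input measures there equal to $\mu$. The proof of that lemma applies the Fréchet–Shohat theorem to signed measures. The case $d=1$ is not affected.

## 5. Filtering with signed quadrature

We return to the model in Equation (1) and fix the measurements. Write

$$
\varphi_{k,\alpha}(x)=\mathbb E[X_k^\alpha\mid X_{k-1}=x],\qquad g_k(x)=p_{Y_k\mid X_k}(Y_k\mid x),\qquad h_k=\mathbb E[g_k(X_k)\mid Y_{1:k-1}],
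$$

where $g_k$ is treated as a fixed function in the last expectation. The moment filter [11, Alg. 2] starts from the exact initial moments $\widehat{\mathcal L}_0$. For $|\alpha|\le2N-1$, it computes

$$
\overline{\mathcal L}_k(x^\alpha)=\widehat Q_{k-1}\varphi_{k,\alpha},\qquad
\widehat h_k=\overline Q_kg_k,\qquad
\widehat{\mathcal L}_k(x^\alpha)=\overline Q_k(x^\alpha g_k)/\widehat h_k.\tag{16}
$$

Here $\widehat Q_k$ and $\overline Q_k$ are the quadratures of $\widehat{\mathcal L}_k$ and $\overline{\mathcal L}_k$, and all the approximations depend on $N$.

These functionals need not come from measures on $D$, so their nodes may leave $D$. The next lemma allows for this.

**Lemma 9.** *Let $\mathcal L_N$ be functionals on $\mathcal P_{2N-1}$ with $\mathcal L_N1=1$ and positive definite Gram forms, and let $Q_N$ be their quadratures. Suppose that $\mathcal L_Np\to\nu p$ for every polynomial $p$, where $\nu\in\mathcal M$. Then $Q_Nf\to\nu f$ for every compactly supported $f\in C^s(\mathbb R^d)$ with $s>s_d$.*

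*Proof.* Choose $\rho>2$ such that $f$ is supported in $(-\rho,\rho)^d$. Obtain $\widetilde A_i$ from $A_i$ by clipping its eigenvalues to $[-\rho,\rho]$, and let $\widetilde Q_N$ be the resulting rule. Then $\widetilde Q_Nf=Q_Nf$.

For a fixed polynomial $p$, a fixed $n\ge1$, and large $N$,

$$
\|(A_i-\widetilde A_i)p\|^2\le\rho^{2-2n}\|A_i^np\|^2=\rho^{2-2n}\mathcal L_N(x_i^{2n}p^2).
$$

The upper limit in $N$ is at most $\rho^2(2/\rho)^{2n}\nu(p^2)$. Since $n$ is arbitrary, $\|(A_i-\widetilde A_i)p\|\to0$.

Replace the factors in Equation (3) one at a time, keeping the clipped factors on the left and using $\|\widetilde A_i\|\le\rho$. This shows that $\widetilde Q_Np\to\nu p$ for every polynomial $p$. Equation (5), rescaled to $[-\rho,\rho]^d$, holds for $\widetilde Q_N$ uniformly in $N$. It extends the convergence from polynomials to $f$. $\square$

**Assumption 10.** *The signal takes values in $D$, and $h_k>0$ for every $k$. For some $s>s_d$, each $\varphi_{k,\alpha}$ and $g_k$ is extended from $D$ to $\mathbb R^d$ either as a polynomial or as a compactly supported $C^s$ function, with $\varphi_{k,0}=1$. The filter uses these extensions.*

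**Proposition 11.** *Suppose that Assumption 10 holds, and fix $k\ge1$. Suppose also that, for all large $N$, the Gram forms of $\widehat{\mathcal L}_{j-1}$ and $\overline{\mathcal L}_j$ are positive definite for $1\le j\le k$. Then, as $N\to\infty$,*

$$
\widehat h_k\to h_k,\qquad\widehat{\mathcal L}_k(x^\alpha)\to\mathbb E[X_k^\alpha\mid Y_{1:k}]\quad\text{for every }\alpha.
$$

*Proof.* The initial moments are exact. Suppose that the filtering moments converge at step $j-1$. Apply Lemma 9, or polynomial exactness, to each $\varphi_{j,\alpha}$. This shows that the predicted moments converge at step $j$. Apply it again to $g_j$ and $x^\alpha g_j$. Since $h_j>0$, Equation (16) and Bayes' rule give the convergence of the filtering moments at step $j$. Induction completes the proof. $\square$

The exponent $s_d$ in Assumption 10 cannot be lowered, even with independent states and a binary measurement.

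**Proposition 12.** *For every $d\ge2$, there are $\mu\in\bigcap_N\mathcal M_N$ and $g\in F$, with $1/4<g<3/4$, that have the following property. Let the $X_k$ be independent with law $\mu$, and let $Y_k\mid X_k\sim\mathrm{Bernoulli}(g(X_k))$. The Gram forms of $\widehat{\mathcal L}_0$ and $\overline{\mathcal L}_1$ are positive definite for all $N$. Nevertheless, for either value of $Y_1$:*

1. *the likelihood estimates $\widehat h_1$ are unbounded in $N$;*
2. *along a subsequence of $N$, the estimated filtering mean of the first coordinate tends to infinity in modulus, and its estimated variance is negative.*

*Proof.* Take $\mu$ from Proposition 8, and write $Q_N=Q_N^\mu$. The transition moments are constants. The prediction is therefore exact, and $\overline Q_1=Q_N$ has all its nodes in $D$. For $Y_1=1$, the three estimates are

$$
Q_Ng,\qquad\frac{Q_N(x_1g)}{Q_Ng},\qquad\frac{Q_N(x_1^2g)}{Q_Ng}-\Bigl(\frac{Q_N(x_1g)}{Q_Ng}\Bigr)^2.\tag{17}
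$$

The set $F^\circ=\{g\in F:1/4<g<3/4\}$ is open in $F$, and the first claim holds generically in it.

Let $\mathcal G_n$ consist of the $g\in F^\circ$ such that, for some $N\ge n$, we have $Q_Ng\ne0$, the mean exceeds $n$ in modulus, and the variance is negative. This set is open. Polynomials are dense in $F$, so to prove that $\mathcal G_n$ is dense it suffices to approximate a polynomial $g\in F^\circ$.

Take $f\in F$ with $Q_Nf$ unbounded. Since $Q_Ng=\mu g$ for large $N$, we can choose $N\ge\max(n,2)$ so that

$$
g-\frac{Q_Ng}{Q_Nf}\,f
$$

is arbitrarily close to $g$. This function is annihilated by $Q_N$.

The Gram matrix of $1$ and $x_1$ under $Q_N$ equals that under $\mu$, so it is invertible. By adding a small affine function of $x_1$, we can therefore vary $Q_Ng$ and $Q_N(x_1g)$ independently. Fix the second at a nonzero value, and let the first tend to zero through nonzero values. In Equation (17), the modulus of the mean tends to infinity and the variance tends to $-\infty$. Thus $\mathcal G_n$ is dense.

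Both claims now hold generically for $Y_1=1$. The map $g\mapsto1-g$ is a homeomorphism of $F^\circ$, so a generic $g$ works for both measurements. $\square$

A negative variance makes the next Gram matrix indefinite, so at these orders the filter cannot continue even in exact arithmetic. The example does not contradict the statement of [11, Prop. 10], which assumes that the updated Gram matrices are positive definite too. It shows that this assumption can fail when the predicted moments are exact and the likelihood is continuous and bounded away from zero on the state space.

## 6. Conclusions

For measures on a cube, the negative weights of the moment quadrature cost $(d-1)/2$ derivatives in the worst case. We have found the exact order of the worst-case error on both sides of this exponent, and the exact order of the largest total negative weight. For signals confined to a cube, the same exponent separates convergence of the filter from possible divergence, provided that the Gram matrices it uses are positive definite.

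Three questions remain open. First, at $s=s_d$ we have not closed the logarithmic gap, nor decided whether each fixed pair $(\mu,f)$ gives convergence. Second, smooth positive densities attain the worst-case order for each $N$, but we have not shown divergence for one fixed measure with a density. Third, Proposition 11 assumes positive definiteness and gives no condition on the model that guarantees it. We also do not claim that our examples explain the numerical failures reported in [11, Sec. 4.4].

## 7. Related works

The quadrature, its polynomial exactness, and the filter are due to Zhao and Sarmavuori [11]. They build on the work of Sarmavuori and Särkkä [8], whose Theorems 3 and 4 give convergence on a cube for products of continuous univariate functions. Unbounded multiplication operators are treated in [9]. Linear combinations of such products are dense in $C(D)$, and Proposition 8 shows that the convergence does not extend to their closure. Campillo [3] studies the convergence of the related Gauss–Galerkin approximation in one dimension, where the weights are positive.

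The upper bounds use known ideas. Equation (3) is a multiple operator integral, and Hölder conditions of order greater than $1/2$ are classical in the theory of double operator integrals of Birman and Solomyak [2]. The weights are also an extended Kirkwood–Dirac distribution. The first bound in Lemma 1 is due to Arvidsson-Shukur, Chevalier Drori and Yunger Halpern [1, Thm. 2], who attain it by alternating two mutually unbiased bases. Our choice $A_{i+2}=A_i$ follows that pattern. These works allow arbitrary operators, so they give no lower bound for matrices that come from the moments of a positive measure.

Degani, Schiff and Tannor [4] describe the special structure of moment matrices. The commutators vanish outside the block of highest degree, and suitable commuting extensions correspond to positive cubature rules. Proposition 7 shows that this single noncommuting block is enough to reach the order of the unrestricted bound in [1].

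The successive vanishing on lines in Section 3 is in the spirit of the Horace method for interpolation [6]. The conserved-form argument in Lemma 5 is standard for recurrences with coefficients of bounded variation; see, for instance, [7]. Random signs and Baire category are classical tools for proving divergence. To our knowledge, the realisation in Lemma 4, the resulting lower bounds for moment quadrature, and the threshold for the filter are new.
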